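# Initial Values of Optimal Controls for a Volterra Control System with a Running Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic control system that depends on a weighted average of the past states and on the running average $\frac1t\int_0^tu_s\,ds$ of the control. Its maximum principle is singular at $t=0$, and we ask whether an optimal control has a limit there. We assume additive nondegenerate noise, an unconstrained scalar control, a quadratic control cost plus data with bounded derivatives, and the strong Legendre condition. Joint convexity is not assumed. If the state kernel satisfies $\int_0^T\|k(t,\cdot)\|_{L^2}dt<\infty$, we prove that for almost every initial state, every optimal control has a deterministic limit in $[-\infty,\infty]$. A finite limit makes the Hamiltonian stationary in the averaged variable and satisfies an inequality of Hardy type. Examples show that exceptional initial states occur and that the result fails for two-dimensional controls. For the kernels $\alpha s^{\alpha-1}t^{-\alpha}$ it holds exactly when $\alpha>1/2$. For $\alpha\le1/2$, a double well problem has, from every initial state, a unique optimal control, and this control has no limit at $0$.

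## 1 Introduction

Averages of past states and past decisions are a standard way of putting memory into a control model. The adjoint equations of such models are anticipated backward stochastic differential equations, introduced by Peng and Yang [1]. Chen and Huang [2] optimize a recursive utility that depends on its own running average. Wang [3] derives maximum principles for stochastic Volterra integro-differential equations. Lin and Yong [4] and Hamaguchi [5] treat deterministic and stochastic Volterra equations with singular kernels. Li and Han [6] allow kernels $k$ and $l$ on the state and on the control, and require only bounded row integrals. They point out that this admits the kernel $1/t$, for which the adjoint equation is singular at time $0$.

Finer properties of minimizers have been studied in other settings. Zhang and Zhang [7] and Frankowska, Zhang and Zhang [8] obtain second order necessary conditions for controlled diffusions. Ball and Mizel [9] construct regular variational problems with singular minimizers. To our knowledge, the effect of the singularity noticed in [6] on the optimal control itself has not been examined.

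We study the system of [6] with additive noise and $l(t,s)=1/t$:

$$
\begin{cases}
dX_t=b(t,X_t,Y_t,u_t,v_t)\,dt+dW_t,\qquad X_0=x,\\[2pt]
Y_t=\int_0^tk(t,s)X_s\,ds,\qquad v_t=\frac1t\int_0^tu_s\,ds .
\end{cases}\tag{1.1}
$$

The cost is

$$
J(x,u)=E\,\Gamma,\qquad \Gamma=\int_0^Tf(t,X_t,Y_t,u_t,v_t)\,dt+g(X_T).\tag{1.2}
$$

With $H=p\cdot b+f$, the maximum principle reads

$$
H_u(t)+\pi_t=0,\qquad \pi_t=E\Big[\int_t^T\frac{H_v(s)}{s}\,ds\,\Big|\,\mathcal F_t\Big].\tag{1.3}
$$

For a kernel $l$ that is continuous up to the origin, the corresponding identity and the condition $H_{uu}\ge\nu>0$ determine the first action $u_{0+}$. In (1.3) the integral may diverge as $t\downarrow0$. Our question is: *does an optimal control have an initial value?*

The noise is the obstacle. At time $t$, changing $v$ by an amount of order one costs only order $t$, while the noise observed so far has size $\sqrt t$. It might therefore pay to revise the decision on every time scale.

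Under hypotheses (H1)–(H3) of Section 2, Theorem 3.1 shows that for a scalar control this does not happen from almost every initial state. Every optimal control then tends to a constant $c\in[-\infty,\infty]$. If $c$ is finite, then at $t=0$ and $u=v=c$,

$$
H_v=0,\qquad \tfrac14H_{uu}+H_{uv}+H_{vv}\ge0 .
$$

Theorem 4.1 shows that endless revision does occur. It occurs at an exceptional initial state when $k=1/t$. It occurs at every initial state when $k=\alpha s^{\alpha-1}t^{-\alpha}$ with $\alpha\le1/2$, which is exactly the range where our kernel hypothesis fails. As in [6], the general theorem concerns a given optimal control. Existence is proved in the examples. We do not treat controlled diffusion coefficients or control constraints.

The main step is a Riccati inequality for the martingale integrand of the adjoint process. For a smooth Markovian value function, it would follow by differentiating the Bellman equation twice, a computation familiar for the Föllmer drift [10]. Our problem is path dependent and nonconvex, and no such smoothness is available. We instead shift the optimal path and compensate by a change of measure, in the spirit of Bismut [11]. We then test the second variation on short pulses, as Kelley [12] and Goh [13] do for singular arcs.

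Section 2 prepares the state and adjoint equations. Section 3 proves the existence of the initial value. Section 4 treats the double well problem.

## 2 The state equation and its adjoint

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The state takes values in $\mathbb R^d$. The set $\mathbb U$ of controls consists of the real progressively measurable processes with $E\int_0^Tu_t^2dt<\infty$. Put $V(x)=\inf_{u\in\mathbb U}J(x,u)$ and

$$
H(t,x,y,u,v,p)=p\cdot b(t,x,y,u,v)+f(t,x,y,u,v).
$$

We use the following hypotheses. The first is in force throughout.

**(H1)** The functions $b$, $f-\frac12u^2$ and $g$ are $C^3$, with bounded partial derivatives of orders one, two and three. The kernel $k$ is real and Borel, with $\int_0^t|k(t,s)|ds\le M_0$ and $\int_0^tk(t,s)ds=1$ for $0<t\le T$.

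**(H2)** $\int_0^T\big(\int_0^tk(t,s)^2ds\big)^{1/2}dt<\infty$.

**(H3)** $H_{uu}\ge\nu>0$ whenever $|p|\le C_0$, where $C_0$ is the constant of Lemma 2.2.

Hypothesis (H2) holds for $k=1/t$ and for every square integrable kernel. Hypothesis (H3) holds if $b$ is affine in $u$ and $f_{uu}\ge\nu$. Constants $C$ may change from line to line, and depend on neither the initial state nor the control.

Write $Y=KX$ and $v=Lu$ for the averages in (1.1), and set $\kappa(s)=\int_s^T|k(t,s)|dt$. Then $\kappa\in L^1(0,T)$. Under (H2), Minkowski's inequality gives $\kappa\in L^2(0,T)$. The Cauchy–Schwarz and Hardy inequalities give

$$
\int_0^T|K\zeta|^2dt\le M_0\int_0^T\kappa|\zeta|^2dt,\qquad \int_0^T|L\eta|^2dt\le4\int_0^T\eta^2dt.\tag{2.1}
$$

Hardy's constant is optimal [14]: the infimum of $\int_0^1w'^2ds\big/\int_0^1(w/s)^2ds$ over nonzero $w\in C_c^\infty(0,1)$ is $1/4$.

We call $x$ *regular* if $V$ has a second order Taylor expansion at $x$. We then denote its Hessian by $D^2V(x)$ and the trace of the Hessian by $\Delta V(x)$.

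**Lemma 2.1** *Equation (1.1) has a unique solution, $V$ is finite, and almost every $x$ is regular. Moreover, on any filtered probability space carrying a Brownian motion, every square integrable progressively measurable control has cost at least $V(x)$.*

*Proof.* Since $|K\zeta(t)|\le M_0\sup_{s\le t}|\zeta_s|$, Picard iteration solves (1.1) path by path. Thus $\Gamma=\Gamma(x,u,W)$ is a Borel functional. With norms in $L^2(0,T)$, Gronwall's inequality and (2.1) give

$$
\big|\Gamma-\tfrac12\|u\|^2\big|\le C(1+|x|+\|u\|+\sup_t|W_t|),
$$

$$
|\Gamma(x,u,W)-\Gamma(x,u',W)|\le C(1+\|u\|+\|u'\|)\|u-u'\|.
$$

The same argument bounds the first two derivatives of $X$, and hence of $\Gamma$, with respect to $x$. So $V$ is finite and $V-C|x|^2$ is concave. By Alexandrov's theorem, a concave function has a second order expansion almost everywhere.

For the last assertion, the continuity estimate lets us assume that the control equals $a_i$ on $(t_i,t_{i+1}]$ for $0\le i<n$, where $a_i$ is known at time $t_i$ and takes values in a fixed finite set. Put $\Gamma_n=\Gamma$. Define $\Gamma_i(a_0,\dots,a_{i-1},W|_{[0,t_i]})$ by integrating $\Gamma_{i+1}$ over the Brownian increments on $[t_i,t_{i+1}]$ and then minimizing over $a_i$. These increments are independent of the past, so $E\Gamma\ge\Gamma_0$. Choosing a minimizer at each step gives an element of $\mathbb U$ with cost $\Gamma_0$. Hence $\Gamma_0\ge V(x)$. ∎

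Fix a control. We write $H_x(t)$, $Db$, $D^2H$ and so on for derivatives evaluated along its trajectory, where $D$ acts on $(x,y,u,v)$. The adjoint equation of [6] becomes

$$
-dp_t=\Big[H_x(t)+E_t\int_t^Tk(s,t)H_y(s)\,ds\Big]dt-q_t\,dW_t,\qquad p_T=g_x(X_T).\tag{2.2}
$$

**Lemma 2.2** *Equation (2.2) has a unique solution with $p$ bounded and continuous. It satisfies $|p|\le C_0$ and $E\int_0^T|q|^2dt\le C$, with constants independent of $x$ and $u$.*

*Proof.* By Fubini's theorem and martingale representation, (2.2) is equivalent to

$$
p_t=E_t\Big[g_x(X_T)+\int_t^T\Big(H_x(r)+H_y(r)\int_t^rk(r,s)\,ds\Big)dr\Big].\tag{2.3}
$$

The right side is affine in $p$. Its constant part is bounded by $C$ and its linear part by $C\int_t^T\|p_r\|_{L^\infty}dr$. Picard iteration gives a unique bounded solution and the bound $C_0$. The drift in (2.2) is at most $C(1+\kappa)$, so $\int_0^\cdot q\,dW$ is bounded by a constant. ∎

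In particular $H_x$, $H_y$, $H_v$ and $H_u-u$ are bounded. Define $\pi$ as in (1.3). Martingale representation gives a process $\rho$ and a jointly measurable field $\Psi$ with

$$
d\pi_t=-H_v(t)\frac{dt}t+\rho_t\cdot dW_t\quad(0<t\le T),\qquad H_y(t)=EH_y(t)+\int_0^t\Psi(t,r)\,dW_r.\tag{2.4}
$$

They satisfy

$$
|\pi_t|\le C\log\frac Tt,\qquad E\int_t^T|\rho_r|^2dr\le C\log^2\frac Tt,\qquad E\int_0^t|\Psi(t,r)|^2dr\le C.\tag{2.5}
$$

A *variation* is a pair $(\zeta,\eta)$, where $\zeta_t=\zeta_0+\int_0^t\dot\zeta_sds$, the vector $\zeta_0\in\mathbb R^d$ is deterministic, and $\dot\zeta$ and $\eta$ are bounded and progressively measurable. We associate with it

$$
\xi=(\zeta,K\zeta,\eta,L\eta),\qquad \theta=Db\,\xi-\dot\zeta,\qquad 
\Lambda=\int_0^T(DH\,\xi-p\cdot\dot\zeta)\,dt+g_x(X_T)\cdot\zeta_T .
$$

By solving a linear equation for $\zeta$, we may prescribe $\zeta_0$ and any bounded progressively measurable $\eta$ and $\theta$.

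**Lemma 2.3** *For every variation,*

$$
\Lambda=p_0\cdot\zeta_0+\int_0^T(H_u(t)+\pi_t)\eta_t\,dt+\int_0^T\lambda_r\cdot dW_r,\tag{2.6}
$$

*where*

$$
\lambda_r=q_r^\top\zeta_r+\rho_r\int_0^r\eta_s\,ds+\mu_r,\qquad 
\mu_r=\int_r^T\Psi(t,r)^\top\int_0^rk(t,s)\zeta_s\,ds\,dt .
$$

*Moreover,*

$$
\Big(E\int_0^T|\mu_r|^2dr\Big)^{1/2}\le C\int_0^T\kappa(s)\|\zeta_s\|_{L^\infty}ds.\tag{2.7}
$$

*If the control is optimal, then (1.3) holds $dt\otimes dP$-almost everywhere.*

*Proof.* Apply Itô's formula to $p\cdot\zeta$, and exchange the order of integration in the terms containing $K\zeta$ and $L\eta$. This gives the first two terms of (2.6), plus

$$
\int_0^T\zeta_r\cdot q_r\,dW_r+\int_0^T\!\!\int_s^Tk(t,s)\,\zeta_s\cdot\big(H_y(t)-E_sH_y(t)\big)\,dt\,ds+\int_0^T\eta_s\Big(\int_s^T\frac{H_v(t)}t\,dt-\pi_s\Big)ds .
$$

By (2.4), the two expressions in parentheses equal $\int_s^t\Psi(t,r)dW_r$ and $\int_s^T\rho_r\cdot dW_r$. The bounds (2.5) justify the stochastic Fubini theorem, which yields (2.6). Minkowski's inequality applied to the middle term yields (2.7).

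If $\zeta_0=0$ and $\theta=0$, then $E\Lambda$ is the derivative of $J(x,\cdot)$ in the direction $\eta$. At an optimal control it vanishes for every bounded $\eta$, which gives (1.3). ∎

An optimal control therefore satisfies

$$
|u_t|+|v_t|\le C\big(1+\log(T/t)\big).\tag{2.8}
$$

Under (H3), equation (1.3) has exactly one root $u_t$ for given $(t,X_t,Y_t,v_t,p_t,\pi_t)$. We always take the version of the optimal control that solves (1.3) for every $t\in(0,T]$.

## 3 The initial value

Let $u^*$ be optimal for the initial state $x$, and let $v^*=Lu^*$. Let $p,q,\pi,\rho$ be the associated processes. The Hamiltonian frozen at time $0$ is the deterministic function

$$
h(u,v)=H(0,x,x,u,v,p_0).
$$

**Theorem 3.1** *Assume (H1)–(H3). Let $x$ be regular, as almost every $x$ is, and let $u^*$ be any optimal control for $x$.*

*(i) The martingale part of $\pi$ is square integrable up to time $0$:*

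$$
C^{-1}E\int_0^T|\rho_t|^2dt\le C-\Delta V(x).\tag{3.1}
$$

*(ii) There is a constant $c\in[-\infty,\infty]$ such that $u^*_t\to c$ and $v^*_t\to c$ almost surely as $t\downarrow0$.*

*(iii) If $c$ is finite, then*

$$
h_v(c,c)=0,\qquad \tfrac14h_{uu}(c,c)+h_{uv}(c,c)+h_{vv}(c,c)\ge0.\tag{3.2}
$$

**Remark 3.2** Take $b=0$ and $g=0$. For $f=\frac12u^2+v$, the optimal control is $\log(t/T)$, so infinite limits occur. For $f=\frac12u^2+\frac14(\cos v-1)$, Hardy's inequality shows that $u^*=0$ is optimal. Equality then holds in (3.2), so the factor $1/4$ cannot be lowered.

We prove the theorem through five lemmas, omitting the stars. For a variation, define

$$
Q(\zeta,\eta)=E\Big[\int_0^T\big(D^2H(\xi,\xi)+2\lambda\cdot\theta\big)dt+\zeta_T\cdot g_{xx}(X_T)\zeta_T\Big].
$$

The usual second variation is the case $\theta=0$. We need the freedom to choose $\zeta$ independently of $\eta$.

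**Lemma 3.3** *The optimal cost satisfies*

$$
E_t\Gamma=V(x)+\int_0^tp_s\cdot dW_s.\tag{3.3}
$$

*Every variation with $\zeta_0=0$ satisfies $Q(\zeta,\eta)\ge0$. If $x$ is regular, every variation satisfies $Q(\zeta,\eta)\ge\zeta_0\cdot D^2V(x)\zeta_0$.*

*Proof.* By (2.8), $\Gamma$ has all moments. Write $E_t\Gamma=V(x)+\int_0^t\tilde p\cdot dW$. Put $\Theta=(X,Y,u,v)$ and

$$
\theta^\varepsilon_t=b(t,\Theta_t+\varepsilon\xi_t)-b(t,\Theta_t)-\varepsilon\dot\zeta_t .
$$

Then $\theta^\varepsilon=\varepsilon\theta+O(\varepsilon^2)$ uniformly. Let $P^\varepsilon$ have as density the stochastic exponential of $\int\theta^\varepsilon\cdot dW$. This density equals $1+\varepsilon\int_0^T\theta\cdot dW+o(\varepsilon)$ in $L^2$.

Under $P^\varepsilon$, the process $W^\varepsilon=W-\int_0^\cdot\theta^\varepsilon dt$ is a Brownian motion. The process $X+\varepsilon\zeta$ solves (1.1) with noise $W^\varepsilon$, control $u+\varepsilon\eta$ and initial state $x+\varepsilon\zeta_0$. By Taylor's formula, its pathwise cost is

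$$
\Gamma-\int_0^Tp\cdot\theta^\varepsilon dt+\varepsilon\Lambda+\frac{\varepsilon^2}2\Big[\int_0^TD^2H(\xi,\xi)\,dt+\zeta_T\cdot g_{xx}(X_T)\zeta_T\Big]+O(|\varepsilon|^3),
$$

with a uniform remainder. We have $E^\varepsilon\Gamma=V(x)+E^\varepsilon\int_0^T\tilde p\cdot\theta^\varepsilon dt$. Also, (2.6) and (1.3) give

$$
E^\varepsilon\Lambda=p_0\cdot\zeta_0+\varepsilon E\int_0^T\lambda\cdot\theta\,dt+o(\varepsilon).
$$

The last assertion of Lemma 2.1 now yields

$$
V(x+\varepsilon\zeta_0)\le V(x)+\varepsilon p_0\cdot\zeta_0+E^\varepsilon\!\int_0^T(\tilde p-p)\cdot\theta^\varepsilon dt+\frac{\varepsilon^2}2Q(\zeta,\eta)+o(\varepsilon^2).\tag{3.4}
$$

Take $\zeta_0=0$ and both signs of $\varepsilon$. The first order term shows that $E\int_0^T(\tilde p-p)\cdot\theta\,dt=0$ for every bounded $\theta$. Thus $\tilde p=p$, which proves (3.3) and removes the integral from (3.4). Adding (3.4) for $\varepsilon$ and $-\varepsilon$ gives the remaining assertions. ∎

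Let $\mathcal T\subset(0,T)$ be the set of Lebesgue points of the map $t\mapsto q_t\in L^1(\Omega)$. It has full measure. The next lemma is the Riccati inequality, and it holds at every initial state.

**Lemma 3.4** *Assume (H2). Then $q_s$ is symmetric for $s\in\mathcal T$. There is a progressively measurable $\gamma\ge0$ with $E\int_0^T\gamma\,dr\le C$ such that, for every unit vector $e$ and all $s<t$ in $\mathcal T$,*

$$
E_s\Big[e\cdot q_te-e\cdot q_se+\int_s^t\gamma_r\,dr\Big]\ge C^{-1}E_s\int_s^t(\rho_r\cdot e)^2dr.\tag{3.5}
$$

*Proof.* Since $D^2H$, $Db$ and $g_{xx}$ are bounded,

$$
Q(\zeta,\eta)\le CE\Big[\int_0^T(|\xi|^2+|\lambda|^2)\,dr+|\zeta_T|^2\Big]-2E\int_0^T\lambda\cdot\dot\zeta\,dr.\tag{3.6}
$$

*Symmetry.* Let $\zeta$ vanish outside an interval $I\subset[0,T]$ of length $\delta$, with $|\zeta|\le C$ and $|\dot\zeta|\le C/\delta$. By (2.7),

$$
E\int_0^T|\mu|^2dr\le C\delta\int_I\kappa^2dr.\tag{3.7}
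$$

Hence $E\int|\mu||\dot\zeta|dr\le C(\int_I\kappa^2dr)^{1/2}$. From (2.1) and (3.6) we obtain, as $\delta\to0$,

$$
Q(\zeta,0)\le CE|\zeta_T|^2-2E\int_I\zeta\cdot q\dot\zeta\,dr+o(1).\tag{3.8}
$$

Fix $s\in\mathcal T$ and $A\in\mathcal F_s$, and put $B=E[1_Aq_s]$. Take $\zeta_r=1_A\varphi((r-s)/\delta)$ with $\varphi\in C_c^\infty((0,1);\mathbb R^d)$. Lemma 3.3 and (3.8) give $\int_0^1\varphi\cdot B\varphi'dy\le0$. Replacing $\varphi(y)$ by $\varphi(1-y)$ gives equality. The choice $\varphi=\phi e_i+\phi'e_j$, with a nonzero scalar function $\phi$, gives $B_{ij}=B_{ji}$. Since $A$ is arbitrary, $q_s$ is symmetric.

*The inequality.* Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. The function $\psi(y)=-\phi'(y)\int_0^y\phi$ has integral $1$. Let $A\in\mathcal F_s$, and let $\beta$ be bounded and progressively measurable. For $\tau\in[s,t]$ and $\delta<T-t$, put $I=[\tau,\tau+\delta]$ and

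$$
\zeta_r=1_A\,\phi\Big(\frac{r-\tau}\delta\Big)e,\qquad \eta_r=1_A\,\phi\Big(\frac{r-\tau}\delta\Big)\beta_\tau .
$$

Then $\int_0^r\eta$ vanishes outside $I$ and is bounded by $C\delta|\beta_\tau|$. By (2.1) and (3.7), the first term on the right of (3.6) is at most

$$
E\,1_A\Big[C_1\delta\beta_\tau^2+C\int_I(1+\kappa+|q|^2)\,dr\Big]+C_\beta\,\delta\,E\int_I(\kappa^2+|\rho|^2)\,dr .
$$

Only $C_\beta$ depends on $\beta$.

In $-2\int\lambda\cdot\dot\zeta\,dr$, the terms containing $q$ and $\rho$ are exactly

$$
\delta1_A\frac d{d\tau}\int_0^1\phi(y)^2\,e\cdot q_{\tau+\delta y}e\,dy
\qquad\text{and}\qquad
2\delta1_A\beta_\tau\int_0^1\psi(y)\,\rho_{\tau+\delta y}\cdot e\,dy .
$$

The first integral is a convolution with a smooth function, so it is differentiable in $\tau$. The term containing $\mu$ is at most $C1_A\int_I\chi^\delta_rdr$, where

$$
\chi_r^\delta=\int_r^T|\Psi(t',r)|\,k^\delta(t',r)\,dt',\qquad k^\delta(t',r)=\frac1\delta\int_{(r-\delta)^+}^r|k(t',s')|\,ds'.
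$$

Define $\chi$ in the same way with $|k|$ in place of $k^\delta$. By (2.5) and (H2), $E\int_0^T\chi\,dr\le C$. Moreover, by dominated convergence,

$$
E\int_0^T|\chi^\delta-\chi|\,dr\le C\int_0^T\big\|k^\delta(t',\cdot)-|k(t',\cdot)|\big\|_{L^2(0,t')}dt'\longrightarrow0 .
$$

Now divide the inequality $Q\ge0$ by $\delta$, integrate over $\tau\in[s,t]$, and let $\delta\to0$. The term with $C_\beta$ tends to zero, because $\rho$ is square integrable on $[s,T]$. For the term with $q$ we use $s,t\in\mathcal T$. For the other terms we use continuity of translations in $L^1$. With $\gamma=C(1+\kappa+|q|^2+\chi)$, we get

$$
0\le E\,1_A\Big[e\cdot q_te-e\cdot q_se+\int_s^t\big(\gamma_r+C_1\beta_r^2+2\beta_r\,\rho_r\cdot e\big)dr\Big].
$$

Choose $\beta=-C_1^{-1}(\rho\cdot e)1_{\{|\rho|\le n\}}$ and let $n\to\infty$. ∎

**Lemma 3.5** *Assume (H2), and let $x$ be regular. Then (3.1) holds, and almost surely*

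$$
|H_u(t)-h_u(u_t,v_t)|+|H_v(t)-h_v(u_t,v_t)|=O(t^{1/3})\qquad(t\downarrow0).\tag{3.9}
$$

*Proof.* By Lemma 3.4, $S_t=e\cdot q_te+\int_0^t\gamma\,dr$ is a submartingale indexed by $\mathcal T$. Its mean is nondecreasing, with limits $m_0$ and $m_T$ at the two endpoints.

Apply Lemma 3.3 and (3.8) to $\zeta_r=(1-r/\delta)^+e$. This gives

$$
e\cdot D^2V(x)e\le\frac2\delta\int_0^\delta\Big(1-\frac r\delta\Big)E[e\cdot q_re]\,dr+o(1),
$$

so $m_0\ge e\cdot D^2V(x)e$. In the same way, $\zeta_r=(1-(T-r)/\delta)^+e$ gives $m_T\le C$. By (3.5),

$$
C^{-1}E\int_0^T(\rho\cdot e)^2dr\le m_T-m_0\le C-e\cdot D^2V(x)e .
$$

Summing over an orthonormal basis proves (3.1).

Fix $t_0\in\mathcal T$. Choose a countable set $\mathcal T_0\subset\mathcal T\cap(0,t_0]$ such that $\{S_t:t\in\mathcal T_0\}$ is $L^1$-dense in $\{S_t:t\in\mathcal T,\ t\le t_0\}$. Put $S^*=\sup_{\mathcal T_0}|S_t|$. Doob's inequality gives $aP(S^*>a)\le2ES_{t_0}^+-m_0$, so $S^*<\infty$ almost surely. By density and Fubini's theorem, almost surely $|S_t|\le S^*$ for almost every $t\le t_0$.

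Since $q$ is symmetric, polarization shows that almost every path of $q$ is essentially bounded near $0$. Time change and the Hölder continuity of Brownian paths give $\int_0^tq\,dW=O(t^{1/3})$. The drift in (2.2) contributes $O(t^{1/2})$, because $\kappa\in L^2$. Thus $p_t-p_0=O(t^{1/3})$.

By (2.8) and (H1), also $|X_t-x|+|Y_t-x|=O(t^{1/3})$. Finally, $H_u$ and $H_v$ are Lipschitz in $(t,x,y,p)$ for $|p|\le C_0$, uniformly in $(u,v)$. This proves (3.9). ∎

In the time variable $-\log t$, the frozen deterministic problem is a discounted problem in one dimension, a class known for monotone optimal paths [15]. In the presence of noise we use an energy identity instead.

**Lemma 3.6** *Assume (H3). Suppose that almost surely $\int_0^T|\rho|^2dt<\infty$ and (3.9) holds. Then $u_t$ and $v_t$ converge almost surely to the same constant $c\in[-\infty,\infty]$. If $c$ is finite, then $h_v(c,c)=0$.*

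*Proof.* The process $N_t=\int_0^t\rho\cdot dW$ is a continuous local martingale on $[0,T]$. In this proof, bounds and $O$-terms may depend on the path.

Let $U(v,\pi)$ be the root of $h_u(U,v)+\pi=0$. By (H1) and (H3), $U$ is $C^2$ with bounded first derivatives. Put $z_t=U(v_t,\pi_t)-v_t$. From (1.3) and (3.9), $u_t=v_t+z_t+O(t^{1/3})$. Since $t\dot v=u-v$, we have

$$
dv_t=\big(z_t+O(t^{1/3})\big)\frac{dt}t,\qquad 
d\pi_t=-\big(h_v(v_t+z_t,v_t)+O(t^{1/3})\big)\frac{dt}t+dN_t.\tag{3.10}
$$

By (2.4), (2.5) and (2.8),

$$
t(\pi_t+v_t)=\int_0^t\big(\pi_s+u_s-H_v(s)\big)ds+tN_t-\int_0^tN_s\,ds .
$$

Both $H_v$ and $\pi+u=u-H_u$ are bounded. Hence $\pi+v$, $u-v$ and $z$ are bounded.

Define

$$
G(v,\pi)=h(U,v)+\pi(U-v)-\int_0^vh_u(a,a)\,da,\qquad U=U(v,\pi).
$$

Then $G_\pi=U-v$, $G_{\pi\pi}=U_\pi$ and $G_v=h_v(U,v)+h_u(U,v)-h_u(v,v)$. All three are bounded along the path. Itô's formula gives

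$$
dG(v_t,\pi_t)=z_t\big[h_u(v_t+z_t,v_t)-h_u(v_t,v_t)\big]\frac{dt}t+dR_t,
$$

where $dR=z\,dN+\frac12U_\pi|\rho|^2dt+O(t^{-2/3})dt$. The process $R$ has a finite limit at $0$, and the coefficient of $dt/t$ is at least $\nu z_t^2$.

*Case 1: $\int_0^Tz_t^2\,dt/t=\infty$.* Then $G(v_t,\pi_t)\to-\infty$ as $t\downarrow0$. Since $\pi+v$ is bounded and $G$ is continuous, $|v_t|\to\infty$. By continuity, $v_t$ tends to $+\infty$ or to $-\infty$, and $u_t$ has the same limit.

*Case 2: $\int_0^Tz_t^2\,dt/t<\infty$.* By (3.10), $v$ and $\pi-N$ are Lipschitz functions of $\log t$. So $z$ is uniformly continuous and square integrable as a function of $\log t$. It follows that $z_t\to0$, and therefore

$$
\omega_t:=\pi_t+h_u(v_t,v_t)\to0,\qquad \sup_{t\le s\le2t}|v_s-v_t|\to0 .
$$

In particular $\pi_{2t}-\pi_t\to0$. Integrating the second equation of (3.10) over $[t,2t]$ gives

$$
h_v(v_t,v_t)\to0.\tag{3.11}
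$$

Suppose that $\liminf v_t<a_1<a_2<\limsup v_t$. By (3.11), $h_v(a,a)=0$ for all $a\in[a_1,a_2]$. There are intervals $[s_n,t_n]$ with $t_n\to0$ on which $v$ passes from $a_1$ to $a_2$ without leaving $[a_1,a_2]$. On these intervals $h_v(v+z,v)=h_{uv}(v,v)z+O(z^2)$, so (3.10) gives

$$
d\omega_t=h_{uu}(v_t,v_t)\,dv_t+O(z_t^2+t^{1/3})\frac{dt}t+dN_t .
$$

Integrate over $[s_n,t_n]$ and let $n\to\infty$. We obtain $\int_{a_1}^{a_2}h_{uu}(a,a)da=0$, which contradicts (H3). Hence $v_t$ converges in $[-\infty,\infty]$, and $u_t-v_t\to0$.

The limit thus exists almost surely, and it is constant by Blumenthal's law. If it is finite, we are in Case 2, and (3.11) gives $h_v(c,c)=0$. ∎

The last lemma needs neither (H2) nor regularity of $x$.

**Lemma 3.7** *If $H_{uu}(t)$, $H_{uv}(t)$ and $H_{vv}(t)$ converge in probability to constants $A_1,A_2,A_3$ as $t\downarrow0$, then $\frac14A_1+A_2+A_3\ge0$.*

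*Proof.* For $w\in C_c^\infty(0,1)$, take the variation with $\eta_t=w'(t/\delta)$, $\zeta_0=0$ and $\theta=0$. Then $L\eta(\delta s)=w(s)/s$, and $\sup|\zeta|\le C\delta$ by Gronwall's inequality. Therefore

$$
0\le\lim_{\delta\to0}\frac Q\delta=\int_0^1\Big(A_1w'^2+2A_2\frac{ww'}s+A_3\frac{w^2}{s^2}\Big)ds=\int_0^1\Big(A_1w'^2+(A_2+A_3)\frac{w^2}{s^2}\Big)ds .
$$

The optimality of Hardy's constant gives the claim. ∎

*Proof of Theorem 3.1.* Lemma 3.5 gives (i) and the hypotheses of Lemma 3.6. That lemma gives (ii) and the equality in (3.2). If $c$ is finite, then $(X_t,Y_t,u_t,v_t,p_t)\to(x,x,c,c,p_0)$ almost surely. Lemma 3.7 then gives the inequality in (3.2). ∎

**Remark 3.8** Part (ii) fails for controls in $\mathbb R^2=\mathbb C$. The example adapts the idea of Boldrin and Montrucchio [16] of building a cost around prescribed dynamics.

Let $a$ be a smooth compactly supported vector field with $a(v)=i(v-1)$ near the circle $|v-1|=1$. Let $0\le\vartheta\le1$ be smooth, compactly supported and equal to $1$ on the unit disc. Take $b=0$, $g=0$ and

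$$
f=\tfrac12\big|u-v-\vartheta(u/n)a(v)\big|^2+u\cdot v-\tfrac12|v|^2 .
$$

The function $f-\frac12|u|^2$ is smooth with compact support, and its Hessian in $u$ is $O(1/n)$. So the vector forms of (H1) and (H3) hold for large $n$.

Since $u\cdot v-\frac12|v|^2=\frac d{dt}(\frac t2|v|^2)$, we have $J\ge0$. For large $n$, equality holds exactly when $v_T=0$ and $t\dot v=a(v)$. For every initial state, the unique optimal control is therefore $u^*_t=1-(1+i)(t/T)^i$, which has no limit at $0$.

## 4 Double well case

We now show that neither the regularity of $x$ nor (H2) can be removed from Theorem 3.1. Let $d=1$, $b=0$, $g=0$ and

$$
F(z,v)=\sqrt{1+v^2}+e^{-v^2}-\tanh z\,\tanh v .
$$

The critical points of $F(0,\cdot)$ are $0$ and $\pm c_*$, where $c_*$ is the unique positive root of $e^{c^2}=2\sqrt{1+c^2}$. Also $F\ge0$ and $F_{vv}(0,0)=-1$. Consider the following problems.

- **Problem $(P_\alpha)$, $\alpha>0$.** The kernel is $k(t,s)=\alpha s^{\alpha-1}t^{-\alpha}$, the running cost is $f=\frac12u^2+F(x-y,v)$, and the initial state is arbitrary.
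- **Problem $(P_0)$.** The kernel is $k(t,s)=1/t$, the running cost is $f=\frac12u^2+F(x,v)$, and the initial state is $0$.

All of them satisfy (H1) and (H3). Hypothesis (H2) holds for $(P_0)$. For $\alpha>0$ it holds exactly when $\alpha>1/2$. In every case, integration by parts gives

$$
J=E\int_0^T\Big(\tfrac12u_t^2+F(Z_t,v_t)\Big)dt,\qquad Z_t=t^{-\alpha}\int_0^ts^\alpha dW_s .
$$

**Theorem 4.1** *For every $\alpha\ge0$, problem $(P_\alpha)$ has an optimal control.*

*(i) If $\alpha>1/2$, every optimal control has initial value $c_*$ or $-c_*$, and both values occur.*

*(ii) If $0\le\alpha\le1/2$, the optimal control $u^*$ is unique. There is a constant $\ell>0$ such that, almost surely as $t\downarrow0$,*

$$
\liminf u^*_t\le\liminf v^*_t=-\ell<\ell=\limsup v^*_t\le\limsup u^*_t .
$$

*Neither $u^*_t$ nor $v^*_t$ converges in probability. The quadratic variation of $u^*$ on $(0,T]$ is almost surely infinite.*

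*Proof.* *Existence.* We use the lattice method of Topkis [17]. Write $\mathcal J(v)$ for the cost of the control with running average $v$. If $v=Lu$ and $v'=Lu'$, then $v\vee v'$ is the running average of $u1_{\{v\ge v'\}}+u'1_{\{v<v'\}}$, and similarly for $v\wedge v'$. Hence

$$
\mathcal J(v\vee v')+\mathcal J(v\wedge v')=\mathcal J(v)+\mathcal J(v').\tag{4.1}
$$

Let $v^j=Lu^j$ be a monotone sequence with bounded costs. A subsequence of $u^j$ converges weakly in $\mathbb U$ to some $u$. By (2.1) and monotonicity, $v^j\to Lu$ almost everywhere. Weak lower semicontinuity of the norm and Fatou's lemma give $\mathcal J(Lu)\le\sup_j\mathcal J(v^j)$.

Now choose $v^n$ with $\mathcal J(v^n)\le V+2^{-n}$. By (4.1) and induction, $\mathcal J(v^n\vee\dots\vee v^N)\le V+2^{1-n}$. Take the increasing limit in $N$, and then the decreasing limit in $n$. The result is optimal.

*Bounds.* Since $u=v+t\dot v$ and $tv_t^2\le\int_0^tu^2ds\to0$,

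$$
\int_0^Tu^2dt=\int_0^Tt^2\dot v^2dt+Tv_T^2 .
$$

Truncating $v$ to $[-2,2]$ does not increase this quantity. For $|v|\ge2$ we have

$$
\operatorname{sgn}(v)F_v\ge\frac2{\sqrt5}-4e^{-4}-\operatorname{sech}^22>0 .
$$

So truncation strictly lowers the cost unless $|v|\le2$, and every optimal control satisfies $|v|\le2$.

By (1.3), $u_t=-E_t\int_t^TF_v\,ds/s$. Thus $u$ is bounded on $[T/2,T]$, and $|u_t-E_tu_s|\le C$ for $t\le s\le2t\le T$. Averaging over $s\in[t,2t]$ gives $|u_t|\le C+|E_t(2v_{2t}-v_t)|\le C+6$. All optimal controls are therefore bounded by one constant.

*Proof of (i).* Here $V$ is constant, so every initial state is regular. By Theorem 3.1, each optimal control has an initial value $c$, which is finite by the bounds above. Conditions (3.2) read $F_v(0,c)=0$ and $F_{vv}(0,c)\ge-1/4$, so $c=\pm c_*$. The map $u(W)\mapsto-u(-W)$ preserves the cost, so both signs occur.

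*Uniqueness for $\alpha\le1/2$.* Suppose there are two different optimal controls. By (4.1), there are optimal controls $u^-\ne u^+$ with $v^-\le v^+$. Let $\Gamma^\pm$ be their pathwise costs, and put $M_t=E_t[\Gamma^+-\Gamma^-]$.

Fix $t\le T/2$ and $A\in\mathcal F_t$. On $A$, replace $u^-$ after time $t$ by

$$
u^++(v^+_t-v^-_t)1_{(t,2t]} .
$$

The new control is bounded by a constant. On $A$, it and its running average agree with $u^+$ and $v^+$ after time $2t$. Its pathwise cost on $A$ is therefore at most $\Gamma^++Ct$. Optimality of $u^-$ gives $E[1_A(M_t+Ct)]\ge0$. Exchanging the two controls and using the continuity of $M$, we find that almost surely

$$
|M_t|\le Ct\qquad(0\le t\le T/2).\tag{4.2}
$$

On the other hand, (3.3) gives $M_t=\int_0^t(p^+-p^-)dW$. For $\alpha>0$ we have $H_x=-H_y=F_z$ and $\int_t^rk(r,s)ds=1-(t/r)^\alpha$. For $\alpha=0$ we have $H_x=F_z$ and $H_y=0$. In both cases (2.3) becomes

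$$
p^\pm_t=t^\alpha E_t\int_t^Tr^{-\alpha}F_z(Z_r,v^\pm_r)\,dr .
$$

Hence $t^{-\alpha}(p^+_t-p^-_t)\to-a$ almost surely, where

$$
a=E\int_0^Tr^{-\alpha}\operatorname{sech}^2(Z_r)\,\big(\tanh v_r^+-\tanh v_r^-\big)\,dr\in(0,\infty).
$$

It follows that $\langle M\rangle_t\sim a^2t^{2\alpha+1}/(2\alpha+1)$. By time change and the law of the iterated logarithm, $\limsup_{t\downarrow0}|M_t|/\langle M\rangle_t^{1/2}=\infty$. Since $2\alpha+1\le2$, this contradicts (4.2), including in the critical case $\alpha=1/2$.

*Oscillation for $\alpha\le1/2$.* By uniqueness, $v^*$ and $-v^*$ have the same law. A limit of $v^*_t$ in probability would be constant by Blumenthal's law, and therefore zero. Lemma 3.7 would then give $\frac14+F_{vv}(0,0)\ge0$, which is false. So $v^*_t$ does not converge in probability. Neither does $u_t^*$, since it is bounded and its convergence would pass to its running average.

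By Blumenthal's law and symmetry, $\limsup v_t^*=\ell$ and $\liminf v^*_t=-\ell$ for a constant $\ell\ge0$. We have just excluded $\ell=0$. The inequalities for $u^*$ hold because $v^*$ is its running average.

Finally, $u^*=-\pi$ has quadratic variation $\int_0^T\rho^2dt$ on $(0,T]$. By Blumenthal's law, this is finite with probability zero or one. Condition (3.9) holds, since $H_u(t)=u^*_t$ and $H_v(t)=F_v(Z_t,v_t^*)$ with $Z_t=O(t^{1/3})$. If the quadratic variation were finite, Lemma 3.6 would make $v_t^*$ converge. It is therefore infinite. ∎

Problem $(P_0)$ shows that the exceptional set in Theorem 3.1 can be nonempty when both kernels equal $1/t$. Problems $(P_\alpha)$ show that, for the kernel $\alpha s^{\alpha-1}t^{-\alpha}$, the almost everywhere existence of initial values holds for all data satisfying (H1) and (H3) if and only if $\alpha>1/2$.
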